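# Necessary and sufficient conditions for the convergence of inexact Newton regularizations

Claude

*Autonomous unpublished manuscript*

**Abstract** An inexact Newton regularization passes each linearization of an ill-posed equation to an inner scheme, which reduces the linear residual by a fixed factor. We characterize the inner schemes for which the method converges locally on all Hilbert space problems satisfying the tangential cone condition with a sufficiently small constant. The scheme may be nonlinear, discontinuous or multivalued, provided it is invariant under scaling and under adding decoupled equations. On this class of problems, local boundedness of the iterates is equivalent to strong convergence for exact data. Under a compactness condition on single steps it also gives the regularization property. For schemes obeying a source bound, convergence is decided by a test on linear equations with smooth solutions. For these schemes it implies order optimal rates for small Hölder exponents under a range condition. Finally, within a class of self-similar filters, convergence holds exactly when the generating function is bounded. In particular, fractional Tikhonov regularization can make the Newton iteration fail.

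**Mathematics Subject Classification** 65J20 · 65J15 · 47J06

## 1 Introduction

Inexact Newton methods have been used to regularize nonlinear ill-posed problems since the work of Hanke [5,6] and Rieder [14]. Any solver for linear ill-posed equations can be inserted into them, so one would like to know which solvers produce a convergent method.

Lechleiter and Rieder [12] asked for a theory that treats this question as filter theory treats linear problems. They gave sufficient conditions, the decisive one being monotone decay of the error, and verified them for four inner iterations; see [13] for a counterpart in Banach spaces. The analyses of general filters in [8,14,15] restrict the nonlinearity more severely. We know of no necessary conditions in the literature. Here we give conditions which are both necessary and sufficient.

We first describe the setting. Let $X,Y$ be real Hilbert spaces and let $F$ be a continuously Fréchet differentiable map from an open ball $B_\rho(x^+)\subset X$ to $Y$. The data $y^\delta$ satisfy $\|y-y^\delta\|\le\delta$, where $y=F(x^+)$. We assume the tangential cone condition [16] in the form
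$$\|F(v)-F(w)-F'(w)(v-w)\|\le L\,\|F'(w)(v-w)\|,\qquad v,w\in B_\rho(x^+),\tag{1.1}$$
with $L<1$. Put $A=F'(x^+)$. By (1.1), the solutions of $F(x)=y$ in the ball are exactly its points in $x^++\mathsf N(A)$.

The method, named REGINN by Rieder, computes
$$x_{n+1}=x_n+s_n,\qquad \|b_n-F'(x_n)s_n\|\le\mu\|b_n\|,\qquad b_n=y^\delta-F(x_n).\tag{1.2}$$
Here $\mu\in(0,1)$ is the tolerance and $s_n$ is supplied by the inner scheme. The iteration stops as soon as $\|b_n\|\le R\delta$.

Our results concern the class of all problems satisfying (1.1) with a small constant.

1. For any inner scheme in the sense of Definition 2.1, local boundedness of the iterates on this class is equivalent to their local strong convergence for exact data. With a compactness condition on single steps, it also yields subsequential strong convergence as $\delta\to0$ (Theorem 3.2).
2. A source bound for one linear solve and a test on linear equations are together necessary and sufficient for convergence with only second order drift along the solution set (Theorem 3.5).
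3. Under a range condition, every such scheme is order optimal for all sufficiently small Hölder exponents (Theorem 3.12). This addresses the question of rates in a general setting, raised in [12, Remark 3.14]. The restriction on the exponent cannot be removed.
4. Filters with the usual bounds, including the $\nu$-methods, give convergence for every tolerance. Within a class of self-similar filters, boundedness of the generating function is also necessary (Theorem 3.15).

Throughout, $L$ must be small and $R$ large in terms of the scheme alone. We do not seek explicit values such as those in [12].

Section 2 shows that the cone condition corresponds, in both directions, to a class of perturbations of linear problems. Section 3 contains the convergence theory. The proofs for filters are given in two appendices.

## 2 Perturbation based analysis

We identify a solver with the collection of its inputs and possible outputs.

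**Definition 2.1** An *inner scheme* with tolerance $\mu$ is a class $\mathcal S$ of triples $(T,b,s)$, where $T$ is a bounded operator between real Hilbert spaces, $b\ne0$, and $\|b-Ts\|\le\mu\|b\|$. Isometric spaces are identified. Along with $(T,b,s)$, the class must contain
$$(aT,\,aa'b,\,a's)\quad\text{and}\quad(T\oplus T',\,b\oplus0,\,s\oplus0)\tag{2.1}$$
for all $a,a'>0$ and all bounded operators $T'$.

Thus we may change units and append equations with zero right hand side. Every concrete solver generates a scheme by closure under (2.1). The conditions (3.5), (3.14) and (A.1) below survive this closure.

A *REGINN sequence* is a sequence $x_0,\dots,x_N$, $N\le\infty$, such that for all $n<N$
$$x_n\in B_\rho(x^+),\qquad\|b_n\|>R\delta,\qquad(F'(x_n),b_n,x_{n+1}-x_n)\in\mathcal S.$$
It is *stopped* if $N<\infty$, $x_N\in B_\rho(x^+)$ and $\|b_N\|\le R\delta$.

Set $\Lambda=(1+\mu)/2$. From now on $0<\varepsilon\le(1-\mu)/14$.

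**Definition 2.2** An *$\varepsilon$-run* for a bounded operator $T$ is a sequence $e_0,\dots,e_N$, together with triples $(T_n,b_n,s_n)\in\mathcal S$ for $n<N$, such that $e_{n+1}=e_n-s_n$ and, with $\beta_n=\|b_n\|$,
$$\|b_n-Te_n\|\le\varepsilon\beta_n,\qquad T_n=(I+E_n)T+G_n,\qquad\|E_n\|\le\varepsilon,\quad\|G_n\|\le\varepsilon\beta_n.\tag{2.2}$$

Tails of runs are runs. A run remains a run if it is multiplied by a number $a\ge1$, or if a fixed element of $\mathsf N(T)$ is subtracted from all its members. Moreover, $\|Te_n\|\le2\beta_n$ for $n<N$, and
$$\beta_{n+1}\le(\mu+7\varepsilon)\beta_n\le\Lambda\beta_n\qquad\text{if }\|s_n\|\le2\text{ and }n+1<N.\tag{2.3}$$
Indeed, $\|T_ns_n\|\le2\beta_n$ gives $\|Ts_n\|\le3\beta_n$, and therefore
$$(1-\varepsilon)\beta_{n+1}\le\|Te_n-b_n\|+\|b_n-T_ns_n\|+\|(T_n-T)s_n\|\le(\mu+6\varepsilon)\beta_n.$$

Nonlinear iterations are runs.

**Lemma 2.3** *Assume (1.1) and $6L+1/R\le\varepsilon$. If a REGINN sequence satisfies $x_n\in B_{\rho/2}(x^+)$ for $n<N$, then $e_n=2(x^+-x_n)/\rho$ is an $\varepsilon$-run for $T=\rho A/2$.*

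*Proof* We may assume $x^+=0$, $y=0$ and, by (2.1), $\rho=2$. From (1.1) we get $\|b_n-Ae_n\|\le\delta+L\|Ae_n\|$. As $\delta<\beta_n/R$, this implies $\|Ae_n\|\le2\beta_n$ and then $\|b_n-Ae_n\|\le\varepsilon\beta_n$.

Let $\|h\|=1$. Applying (1.1) to the pairs $(x_n+h,0)$, $(x_n,0)$ and $(x_n+h,x_n)$ yields
$$\|(F'(x_n)-A)h\|\le L\big(\|A(x_n+h)\|+\|Ax_n\|+\|F'(x_n)h\|\big).$$
By homogeneity, for all $h$,
$$\|(F'(x_n)-A)h\|\le\frac{2L}{1-L}\big(\|Ah\|+2\beta_n\|h\|\big)\le6L\big(\|Ah\|^2+\|\beta_nh\|^2\big)^{1/2}.$$
As in Douglas' lemma [3], the map $(Ah,\beta_nh)\mapsto(F'(x_n)-A)h$ extends to an operator on $Y\oplus X$ of norm at most $6L$. Its two components are $E_n$ and $G_n/\beta_n$. ∎

All our necessity results rest on the following converse.

**Lemma 2.4** *There is a constant $C_\mu$ with the following property. Let $C_\mu\varepsilon<1$ and let $e_0,\dots,e_N$, $1\le N<\infty$, be an $\varepsilon$-run for $T$ with $\|e_n\|<1$ for $n<N$. Then there is a $C^1$ map $F$ on $B_1(0)$ satisfying (1.1) with $L=C_\mu\varepsilon$ such that*
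$$F(0)=0,\quad F'(0)=T,\quad\sup\|F'\|\le2\|T\|+\beta_0,$$
*and $F(-e_n)=-b_n$, $F'(-e_n)=T_n$ for $n<N$. In particular, $x_n=-e_n$ is a REGINN sequence for the exact data $y=0$.*

*Proof* Put $y_n=-b_n$, $\widetilde E_n=I-(I+E_n)^{-1}$, $\widetilde G_n=(I+E_n)^{-1}G_n$ and
$$p_n(x,z)=y_n-Tx_n+\widetilde E_n(z-y_n)+\widetilde G_n(x-x_n).$$
Let $a=(1-\Lambda)/3$. By (2.3), the closed balls of radius $a\beta_n$ about $y_n$ are disjoint, and they do not contain $0$. Choose smooth functions $\chi_n:Y\to[0,1]$ supported in these balls, equal to $1$ near $y_n$, with $\|\chi_n'\|\le2/(a\beta_n)$. Define
$$\Pi(x,z)=\sum_{n<N}\chi_n(z)\,p_n(x,z).$$
For $\|x\|<1$ we have $\|p_n(x,z)\|\le6\varepsilon\beta_n$ on the support of $\chi_n$. Hence $\|\partial_z\Pi\|\le\ell:=(12/a+2)\varepsilon$. We take $C_\mu=4(12/a+2)$, so that $\ell<1/4$.

Let $F(x)$ be the unique solution $z$ of
$$z=Tx+\Pi(x,z).$$
By the implicit function theorem, $F$ is $C^1$ with $F'=(I-\partial_z\Pi)^{-1}(T+\partial_x\Pi)$. The stated values of $F$ and $F'$, and the bound on $F'$, follow by substitution.

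It remains to check (1.1). Let $z=F(x)$, $z'=F(x')$, $d=F'(x)(x'-x)$ and $u=(T+\partial_x\Pi(x,z))(x'-x)$. Since $\Pi$ is affine in $x$,
$$\|z'-z-u\|=\|\Pi(x',z')-\Pi(x',z)\|\le\ell\|z'-z\|.$$
Also $\|d-u\|\le\ell\|d\|$. Thus $\|z'-z-d\|\le\frac{2\ell}{1-\ell}\|d\|\le C_\mu\varepsilon\|d\|$. ∎

## 3 Local convergence

We write $P$ for the orthogonal projector onto $\mathsf N(T)^\perp$, or onto $\mathsf N(A)^\perp$ for a nonlinear problem.

### 3.1 Boundedness and convergence

**Definition 3.1** A scheme is *stable* if there are $\varepsilon_1,c>0$ such that every $\varepsilon_1$-run with $\|e_0\|\le c$ stays in the open unit ball.

For REGINN sequences $\{x_n^i\}_n$ belonging to noise levels $\delta_i\to0$, we use the following weak form of assumption (3.12) in [12]:
$$\begin{gathered}\text{if, for fixed }n,\ (F'(x_n^i),b_n^i)\text{ converges in norm along a subsequence and }\lim b_n^i\ne0,\\ \text{then }x^i_{n+1}-x^i_n\text{ converges along a further subsequence.}\end{gathered}\tag{3.1}$$

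**Theorem 3.2** *For any inner scheme the following are equivalent.*

*(a) There is an $L>0$ such that, for every $F$ satisfying (1.1), all REGINN sequences for exact data which start sufficiently close to $x^+$ stay in $B_\rho(x^+)$.*

*(b) The scheme is stable.*

*(c) There are $L,R_0,c_0,C_0>0$ such that the following holds whenever $F$ satisfies (1.1), $R\ge R_0$ and $\|x_0-x^+\|\le c_0\rho$.*

- *Every REGINN sequence stays in $B_{\rho/2}(x^+)$ and satisfies $\|x_n-x^+\|\le C_0\|x_0-x^+\|$. Moreover, $\|b_n\|\le\Lambda^n\|b_0\|$ for $n<N$, so the sequence is finite if $\delta>0$.*
- *For $\delta=0$, every infinite REGINN sequence converges in norm to a solution.*
- *Let stopped sequences with initial guess $x_0$ and noise levels $\delta_i\to0$ satisfy (3.1). Then every subsequence of their final iterates has a subsequence converging in norm to a solution.*

The idea is to reweight the steps of a run. If a bounded run fails to converge, the reweighted run starts at almost the same point and becomes large.

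**Lemma 3.3** *Let the scheme be stable. Every $\varepsilon_1$-run satisfies*
$$\|e_j-(I-P)e_n\|\le\|Pe_n\|/c\qquad\text{if }j\ge n\text{ and }\|Pe_n\|\le c.\tag{3.2}$$
*Further, consider an $(\varepsilon_1/2)$-run with $\|e_0\|\le c$, a finite set $\mathcal I$ of indices $n$ with $1\le n<N$, and $0<\theta\le\theta_*:=\varepsilon_1(1-\Lambda)/4$. If $z=P(e_0+\theta\sum_{n\in\mathcal I}e_n)$ satisfies $\|z\|\le c$, then*
$$(1+\theta|\mathcal I|)\,\|Pe_j\|\le\|z\|/c\qquad\text{for }j\ge\max\mathcal I.\tag{3.3}$$

*Proof* Multiplying a run with $0<\|e_0\|\le c$ by $c/\|e_0\|$ shows that
$$\|e_j\|\le\|e_0\|/c.\tag{3.4}$$
If $e_0=0$, then $N=0$ and (3.4) is trivial. Applying (3.4) to the run $\{e_j-(I-P)e_n\}_{j\ge n}$ gives (3.2).

For the second claim define
$$q_j=1+\theta\,|\{n\in\mathcal I:n\le j\}|,\qquad\tilde e_j=q_je_j+\theta\sum_{n\in\mathcal I,\ n>j}e_n.$$
Then $\tilde e_j-\tilde e_{j+1}=q_js_j$ and $(T_j,q_jb_j,q_js_j)\in\mathcal S$. The original run stays in the unit ball, so (2.3) applies and gives
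$$\|q_jb_j-T\tilde e_j\|\le\frac{\varepsilon_1}2q_j\beta_j+\frac{2\theta}{1-\Lambda}\beta_j\le\varepsilon_1q_j\beta_j.$$
Since $q_j\ge1$, the bound on $G_j$ persists. Hence $\{\tilde e_j\}$ is an $\varepsilon_1$-run, and (3.2) with $n=0$ yields (3.3). ∎

*Proof of Theorem 3.2* Clearly (c) implies (a).

(a)⇒(b). Fix $\varepsilon$ with $C_\mu\varepsilon\le L$ and suppose that the scheme is not stable. Then there are $\varepsilon$-runs with initial values tending to zero which leave the open unit ball. Cut the $i$th run at its first exit and let $F_i$ be the map from Lemma 2.4. Choose $a_i>0$ with $a_i\sup\|F_i'\|\le2^{-i}$, and define $F=\bigoplus_ia_iF_i$ on the unit ball of the Hilbert sum.

This map is $C^1$. It satisfies (1.1), as one sees by summing squares. By (2.1), each of the runs, placed in its summand, gives a REGINN sequence for $F$. This contradicts (a).

(b)⇒(c). Choose $6L+1/R_0\le\varepsilon_1/2$ and $c_0=c/4$. By induction, Lemma 2.3 and stability show that $e_n=2(x^+-x_n)/\rho$ is an $(\varepsilon_1/2)$-run with $\|e_0\|\le c/2$. The first assertion follows from (3.4) and (2.3).

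We next prove the third assertion. We construct a subsequence with this property:

(∗) For each $\zeta>0$ there is an $n$ such that $e_n^i$ is defined for large $i$, converges as $i\to\infty$, and satisfies $\|Pe_n^i\|\le\zeta$ for large $i$.

Start with $n=0$ and suppose that $x_n^i$ converges. If its limit is a solution, (∗) holds. Otherwise $b_n^i$ has a nonzero limit. Then $n<N_i$ for large $i$, and (3.1) makes $x_{n+1}^i$ converge along a further subsequence.

If this process never ends, a diagonal subsequence satisfies $e^i_n\to e_n$ for every $n$. Here $\|e_n\|\le1$ and $Te_n\to0$, so $Pe_n$ tends weakly to zero. Given $k$, we can therefore select, as in the Banach–Saks theorem, a set $\mathcal I$ of $k$ positive indices with $|\langle Pe_n,Pe_{n'}\rangle|\le1/k$ for distinct $n,n'\in\mathcal I$. For large $i$ it follows that
$$\Big\|\sum_{n\in\mathcal I}Pe^i_n\Big\|^2<2k.$$
For large $k$ we may apply (3.3) with $\theta=c/(2\sqrt{2k})$. It gives $\|Pe_n^i\|\le3/(c\sqrt k)$ for $n=\max\mathcal I$, which proves (∗).

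For $\zeta\le c$, (∗) and (3.2) imply $\|e_j^i-(I-P)e_n^i\|\le\zeta/c$ for large $i$ and all $n\le j\le N_i$. Thus $\{e^i_{N_i}\}$ is a Cauchy sequence with limit in $\mathsf N(T)$.

Applied to a single infinite run, independent of $i$, the last two paragraphs show that $\{e_j\}$ is a Cauchy sequence with limit in $\mathsf N(T)$. This is the second assertion. ∎

*Remark 3.4* Like the Lax–Richtmyer theorem [11], Theorem 3.2 concerns a class of problems. It does not claim that one bounded sequence for one map $F$ converges.

Existence of steps is a separate and simple matter. By (1.1),
$$\operatorname{dist}\big(b_n,\mathsf R(F'(x_n))\big)\le\frac{L+1/R}{1-L}\,\|b_n\|\qquad\text{while }\|b_n\|>R\delta.$$
Suppose the solver returns a step whenever this relative distance is below some fixed positive number. Then, for small $L$ and $1/R$, the iteration in (c) continues until it is stopped.

### 3.2 A linear criterion

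We say that a scheme obeys the *source bound* if there are $K\ge1$ and $\gamma\in(0,1)$ such that, for $(T,b,s)\in\mathcal S$ and every $w$,
$$\|b-TT^*w\|\le\gamma\|b\|\quad\Longrightarrow\quad s=T^*v\text{ for some }v\text{ with }\|v\|\le K\|w\|.\tag{3.5}$$
For $k\ge1$ define, with $\sup\emptyset=0$,
$$\eta_k=\lim_{\varepsilon\to0}\ \sup\frac{\|e_k\|^2}{\beta_0\|w\|},$$
where the supremum is over all $\varepsilon$-runs $e_0,\dots,e_k$ with $e_0=T^*w$ and $\beta_0\|w\|\le\varepsilon$.

Note that $k$ is fixed while the perturbation vanishes. So $\eta_k$ measures the worst error after $k$ restarts on a linear equation with a smooth solution. We use a limit in place of $\varepsilon=0$ because the scheme may be discontinuous.

**Theorem 3.5** *For any inner scheme the following are equivalent.*

*(i) The source bound holds and $\eta_k\to0$ as $k\to\infty$.*

*(ii) The source bound holds and the scheme is stable.*

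*(iii) Statement (c) of Theorem 3.2 holds with the additional estimate*
$$\|(I-P)(x_n-x_0)\|\le C_0\|x_0-x^+\|^2/\rho.\tag{3.6}$$

*In this case the constants can be chosen so that (3.1) holds automatically whenever all $F'(x)$ are compact.*

By (3.6), the limit of the iteration agrees with the solution nearest to $x_0$ up to second order.

We prepare the proof by five lemmas. If $s_n\in\mathsf R(T_n^*)$, let $v_n$ be the minimum norm solution of $T_n^*v=s_n$ and put $\tilde v_n=(I+E_n^*)v_n$. Then
$$s_n=T^*\tilde v_n+G_n^*v_n,\quad\|\tilde v_n\|\le2\|v_n\|,\quad\|G_n^*v_n\|\le\varepsilon\beta_n\|v_n\|,\quad\|s_n\|^2\le2\beta_n\|v_n\|.\tag{3.7}$$
For any bounded $T$, cutting the spectrum of $T^*T$ at $\sigma^2>0$ splits a vector $z$ as
$$z=T^*w+h,\qquad\|w\|\le\|z\|/\sigma,\qquad\|Th\|\le\sigma\|z\|.\tag{3.8}$$

**Lemma 3.6** *In an $\varepsilon$-run let $n<N$, $\|b_n-TT^*w\|\le\xi\beta_n$ with $\xi\le1$, and $\beta_n\|w\|\le1$. Then there is a $\hat w$ with*
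$$\|\hat w-w\|\le4\varepsilon\|w\|,\qquad\|b_n-T_nT_n^*\hat w\|\le(\xi+6\varepsilon)\beta_n.$$
*If (3.5) holds, $\varepsilon\le\gamma/14$ and $\|e_n\|^2\le\gamma/2$, then $v_n$ exists and*
$$\beta_n\|v_n\|\le K_1\|e_n\|^2,\qquad K_1=4K/\gamma.\tag{3.9}$$

*Proof* Let $w'=(I+E_n^*)^{-1}w$. Then $\|w'-w\|\le2\varepsilon\|w\|$ and $T_n^*w'=T^*w+G_n^*w'$. By (3.8) for $T_n$ with $\sigma=\beta_n$, we can write $G_n^*w'=T_n^*w''+h$ with $\|w''\|\le2\varepsilon\|w\|$ and $\|T_nh\|\le2\varepsilon\beta_n$.

For $\hat w=w'-w''$ we have $T_nT_n^*\hat w=T_nT^*w+T_nh$. Since $\|TT^*w\|\le2\beta_n$ and $\|T^*w\|^2\le2$, we get $\|(T_n-T)T^*w\|\le4\varepsilon\beta_n$. This proves the first claim.

For the second, split $e_n$ by (3.8) with $\sigma=\gamma\beta_n/(2\|e_n\|)$. Then $\beta_n\|w\|\le2\|e_n\|^2/\gamma\le1$, and we can take $\xi=\gamma/2+\varepsilon$. Now apply (3.5) to $\hat w$. ∎

For an $\varepsilon$-run with $N\ge1$, call $(w,W)$ a *starting pair* if
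$$\|T(e_0-T^*w)\|\le\varepsilon\beta_0,\qquad\|w\|\le W,\qquad\beta_0W\le\varepsilon.$$
Put
$$w_j=w-\sum_{i<j}\tilde v_i,\qquad W_j=W+2\sum_{i<j}\|v_i\|.$$
Given $k\in\mathbb N$ and $\vartheta\in(0,1)$, let $l\ge1$ be the least index for which
$$l=k\quad\text{or}\quad l=N\quad\text{or}\quad\beta_l<\vartheta\beta_0.\tag{3.10}$$
The symbol $o(1)$ denotes quantities tending to zero with $\varepsilon$, for fixed $k$ and $\vartheta$, uniformly over all runs and starting pairs.

**Lemma 3.7** *Assume (3.5). For small $\varepsilon$ and every $j<l$ there is a $\hat w_j$ with*
$$\|\hat w_j-w_j\|=o(1)W,\qquad\|b_j-T_jT_j^*\hat w_j\|=o(1)\beta_j.$$
*Moreover, $\|v_j\|\le K\|\hat w_j\|\le2KW_j$, $W_{j+1}\le(1+4K)W_j$ and $\|s_j\|=o(1)$.*

*Proof* Suppose the claims hold for all indices below $j$. Then $W_j\le(1+4K)^kW$, and $\beta_0,\dots,\beta_j$ decrease by (2.3). We have
$$e_j=(e_0-T^*w)+T^*w_j-z,\qquad z=\sum_{i<j}G_i^*v_i,\qquad\|z\|\le\varepsilon\beta_0W_j.$$
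Split $z=T^*w'+h$ by (3.8) with $\sigma=\beta_0$. Then $\|w'\|=o(1)W$ and $\|Th\|=o(1)\beta_0$. Since $\beta_j\ge\vartheta\beta_0$, it follows that $\|b_j-TT^*(w_j-w')\|=o(1)\beta_j$. Also $\beta_j\|w_j-w'\|=o(1)$. Lemma 3.6 provides $\hat w_j$, and (3.5) and (3.7) give the remaining claims. ∎

Geometric bounds on source elements of this kind go back to Rieder [14,15]. We need a stronger statement. A scheme has the *block property* if there are $C\ge1$ and $\varepsilon\le1/C$ such that, for every $\varepsilon$-run and starting pair, there is a finite $l$ with $1\le l\le N$ for which $v_0,\dots,v_{l-1}$ exist and
$$W_l\le CW,\qquad\text{and}\qquad\beta_lW_l\le\tfrac12\beta_0W\ \text{ unless }l=N.\tag{3.11}$$
By (3.7) and induction, the steps in such a block have norm at most $1$, so (2.3) applies to them.

**Lemma 3.8** *Condition (i) of Theorem 3.5 implies the block property.*

*Proof* Put $\kappa_0=2K$ and $\kappa_j=\min\{2K(1+4K)^j,\ K_1(\eta_j+1/j)\}$ for $j\ge1$. Since $\kappa_j\to0$, we can choose $k$ with
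$$\Lambda^k+2\sum_{j<k}\Lambda^{k-j}\kappa_j\le\tfrac12.$$
Let $C=(1+4K)^k$ and $\vartheta=1/(2C)$, and define $l$ by (3.10). Lemma 3.7 gives $W_l\le CW$. This proves (3.11) if $l=N$ or $\beta_l<\vartheta\beta_0$.

Otherwise $l=k<N$. The vectors $e_j'=e_j-e_0+T^*w$, $0\le j\le k$, form an $(\varepsilon+\varepsilon/\vartheta)$-run with the same triples. Their norms are $o(1)$, by Lemma 3.7 and $\|T^*w\|^2\le2\beta_0W$. For small $\varepsilon$, the definition of $\eta_j$ gives $\|e_j'\|^2\le(\eta_j+1/j)\beta_0W$ for $1\le j<k$. By (3.9) and Lemma 3.7, $\beta_j\|v_j\|\le\kappa_j\beta_0W$ for all $j<k$. Hence
$$\beta_kW_k\le\Lambda^k\beta_0W+2\sum_{j<k}\Lambda^{k-j}\beta_j\|v_j\|\le\tfrac12\beta_0W.\qquad∎$$

To pass from smooth to arbitrary initial errors we use
$$D(z,t)=\min\{\|w\|:\|T(z-T^*w)\|\le t\},\qquad t>0.$$
This is an approximation functional of real interpolation theory [1], from which the first estimate in the next proof is familiar.

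**Lemma 3.9** *Let $z_0,\dots,z_J\in X$ and $Z=\sum_j\|z_j\|$. If each $f_i$ is a partial sum of the $z_j$ and $0<t_{i+1}\le\Lambda t_i$, then*
$$\sum_it_iD(f_i,t_i)\le\frac{Z^2}{2(1-\Lambda)}.$$

*Proof* We first show that $\int_0^\infty D(z,t)\,dt\le\|z\|^2/2$. As $D(z,t)=0$ for $t\ge\|Tz\|$, we may assume $Tz\ne0$. The element $w_\alpha=(TT^*+\alpha I)^{-1}Tz$ has residual $t(\alpha)=\alpha\|w_\alpha\|$. If $\pi$ is the spectral measure of $z$ for $T^*T$, then $t(\alpha)^2=\int\alpha^2\lambda(\lambda+\alpha)^{-2}d\pi(\lambda)$. So $t(\alpha)$ increases from $0$ to $\|Tz\|$, and
$$\int_0^\infty D(z,t)\,dt\le\int_0^\infty\frac{t(\alpha)t'(\alpha)}\alpha\,d\alpha=\iint\frac{\lambda^2}{(\lambda+\alpha)^3}\,d\alpha\,d\pi(\lambda)\le\frac{\|z\|^2}2.$$

Discard vanishing $z_j$. The function $\overline D(t)=\sum_jD(z_j,t\|z_j\|/Z)$ is nonincreasing and has integral at most $Z^2/2$. By the triangle inequality, $D(f_i,t)\le\overline D(t)$. Now integrate over the disjoint intervals $(\Lambda t_i,t_i]$. ∎

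**Lemma 3.10** *Assume the block property with constants $\varepsilon$ and $C$. There are $c,C'>0$ such that every $\varepsilon$-run with $\|e_0\|\le c$ satisfies*
$$\sum_{n<N}\beta_n\|v_n\|\le C'\|e_0\|^2,\qquad\|e_n\|\le C'\|e_0\|,\qquad\|(I-P)(e_n-e_0)\|\le C'\|e_0\|^2.$$

*Proof* We may assume $1\le N<\infty$. Define
$$f_n=e_0-\sum_{j<n}G_j^*v_j,\qquad Z_n=\|e_0\|+\sum_{j<n}\|G_j^*v_j\|,\qquad V_n=2\sum_{j<n}\|v_j\|,$$
so that
$$e_n=f_n-T^*\sum_{j<n}\tilde v_j.\tag{3.12}$$
We construct indices $0=n_0<n_1<\cdots$, ending at $N$, with $Z_{n_i}\le2\|e_0\|$. With $M_i=V_{n_i}+D(f_{n_i},\varepsilon\beta_{n_i})$, they will satisfy
$$V_{n_{i+1}}\le CM_i,\qquad\beta_{n_{i+1}}V_{n_{i+1}}\le\tfrac12\beta_{n_i}M_i\ \text{ unless }n_{i+1}=N.\tag{3.13}$$

Suppose $n_0,\dots,n_i<N$ have been found. Summing (3.13) over the completed blocks and using Lemma 3.9, we obtain
$$\sum_{r\le i}\beta_{n_r}M_r\le2\sum_{r\le i}\beta_{n_r}D(f_{n_r},\varepsilon\beta_{n_r})\le C_1\|e_0\|^2,\qquad C_1=\frac4{\varepsilon(1-\Lambda)}.$$
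For small $c$ this gives $\beta_{n_i}M_i\le\varepsilon$. By (3.12), the tail starting at $n_i$ then has a starting pair $(w,M_i)$. The block property provides $n_{i+1}$ with (3.13). Consequently
$$\sum_{j<n_{i+1}}\beta_j\|v_j\|\le CC_1\|e_0\|^2.$$
By (3.7), $Z_{n_{i+1}}\le\|e_0\|+\varepsilon CC_1\|e_0\|^2\le2\|e_0\|$ for small $c$. This completes the induction and proves the first estimate.

The third estimate follows from (3.12) and (3.7). For $n<N$, taking the inner product of (3.12) with $e_n$ gives
$$\|e_n\|^2\le2\|e_0\|\|e_n\|+2\beta_nV_n\le2\|e_0\|\|e_n\|+4CC_1\|e_0\|^2.$$
Finally, $\|e_N\|\le\|e_{N-1}\|+\|s_{N-1}\|$, and (3.7) bounds the last term. ∎

*Proof of Theorem 3.5* (i)⇒(iii). By Lemmas 3.8 and 3.10 the scheme is stable, so Theorem 3.2 applies. Lemmas 2.3 and 3.10 give (3.6). In the situation of (3.1), Lemma 3.10 also shows that the $v_n^i$ are bounded. If the derivatives are compact, the steps $F'(x_n^i)^*v_n^i$ therefore have a convergent subsequence.

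(iii)⇒(ii). Stability follows from Theorem 3.2. To prove (3.5), fix $\varepsilon$ with $C_\mu\varepsilon\le L$, and put $\gamma=\varepsilon/2$ and $a_0=\min\{c_0/2,1/4\}$. Let $(T,b,s)\in\mathcal S$ and $\|b-TT^*w\|\le\gamma\|b\|$. By scaling we may assume $\|b\|=\|w\|=1$, whence $\|T^*w\|\le2$.

For $0<a\le a_0$, the vector $e_0=aT^*w$ and the triple $(T,ab,as)$ form an $\varepsilon$-run of length one for $T$. Lemma 2.4 and (iii) give $\|s\|\le2C_0+2$.

Now let $\|u\|=1$ and $\|Tu\|\le\varepsilon a$. The same data form an $\varepsilon$-run for $T-\langle\cdot,u\rangle Tu$, whose null space contains $u$. Lemma 2.4 and (3.6) give $|\langle s,u\rangle|\le4C_0a$.

If $\|Tu\|\le\varepsilon a_0$, let $a$ decrease to $\|Tu\|/\varepsilon$. Otherwise use the bound on $\|s\|$. In both cases
$$|\langle s,u\rangle|\le K\|Tu\|,\qquad K=\frac{2C_0+2}{\varepsilon a_0}.$$
By the Riesz representation theorem, $s=T^*v$ with $\|v\|\le K$.

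(ii)⇒(i). Fix $k\ge2$ and consider an $\varepsilon$-run $e_0,\dots,e_k$ with $e_0=T^*w$ and $H:=\beta_0\|w\|\le\varepsilon$. Let $\varepsilon$ be small, and let $C$ denote constants independent of $k$ and $\varepsilon$.

Since $\|e_0\|^2\le2H$, (3.4) and (3.9) give $\beta_j\|v_j\|\le CH$ for $j<k$. By (2.3), $\beta_j\|w_j\|\le CH$ for $j<k$, where again $w_j=w-\sum_{i<j}\tilde v_i$. Also $\|e_j-T^*w_j\|\le C\varepsilon kH$ for $j\le k$. Therefore, for $i\le j<k$,
$$|\langle Pe_i,Pe_j\rangle|\le\|w_i\|\|Te_j\|+C\varepsilon kH\le CH(\Lambda^{j-i}+\varepsilon k).$$
Apply Lemma 3.3 with $\mathcal I=\{1,\dots,k-1\}$ and $\theta=\theta_*$. If $\varepsilon k^2\le1$, then $\|z\|^2\le CkH$, which is at most $c^2$ for small $\varepsilon$. So (3.3) gives $\|Pe_k\|^2\le CH/k$. As $\|(I-P)e_k\|\le C\varepsilon kH$, we conclude that $\eta_k\le C/k$. ∎

Two classes of schemes are covered at once.

**Corollary 3.11** *Each of the following assumptions implies (i)–(iii).*

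*(a) There are $\gamma\in(0,1)$ and $c_{\mathrm M}>0$ such that every $(T,b,s)\in\mathcal S$ has $s=T^*v$ with*
$$\|z-s\|^2\le\|z\|^2-c_{\mathrm M}\|b\|\|v\|\qquad\text{whenever }\|b-Tz\|\le\gamma\|b\|.\tag{3.14}$$

*(b) The source bound holds and $(1+4K)\mu<1/2$.*

*Proof* (a) Taking $z=T^*w$ gives (3.5) with $K=\max\{1,2/c_{\mathrm M}\}$. In an $\varepsilon$-run, $\|b_n-T_ne_n\|\le4\varepsilon\beta_n$ as long as $\|e_n\|\le1$. So $z=e_n$ is admissible if $4\varepsilon\le\gamma$, and the scheme is stable.

(b) Lemma 3.7 with $k=1$ and (2.3) give the block property. Stability follows from Lemma 3.10. ∎

Part (a) contains the monotone schemes of [12]. Inequality (3.2) there is proved in [12, Appendix B] for arbitrary comparison elements. Summing it over the inner iteration, with tolerances as in [12, Theorem 3.7], gives (3.14). Part (b) applies, for small $\mu$, to any procedure returning $s=T^*v$ with $\|v\|$ within a fixed factor of the smallest norm that meets the tolerance.

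### 3.3 Rates

For rates we add the usual range condition
$$\|(F'(x)-A)h\|\le L\|Ah\|,\qquad x\in B_\rho(x^+),\ h\in X.\tag{3.15}$$

**Theorem 3.12** *Let the scheme satisfy the equivalent conditions of Theorem 3.5. Then there are $\nu_0\in(0,1/2)$ and $L,R_0,c_0,C_0>0$, depending only on the scheme, with the following property. Assume (1.1), (3.15), $\delta>0$, $R\ge R_0$, $\|x_0-x^+\|\le c_0\rho$ and*
$$x^+-x_0=(A^*A)^\nu\omega,\qquad0<\nu\le\nu_0.$$
*Then every stopped REGINN sequence satisfies*
$$\|x_N-x^+\|\le C_0\|\omega\|^{1/(1+2\nu)}(R\delta)^{2\nu/(1+2\nu)}.$$

*Proof* The claim is invariant under scaling, so let $\rho=2$ and $T=A$. By (3.15) we can take $G_n=0$ in Lemma 2.3. Thus $f_n=e_0$ in the proof of Lemma 3.10.

Put $p=(1-2\nu)/(1+2\nu)$ and $\Omega=\|\omega\|^{1+p}$; we may assume $\omega\ne0$. For $t>0$, cut the spectrum of $T^*T$ at $\sigma^2$, where $\sigma^{1+2\nu}\|\omega\|=t$. This gives
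$$e_0=T^*w+h,\qquad\|Th\|\le t,\qquad\|w\|\le\Omega t^{-p},\qquad\|h\|^2\le\Omega t^{1-p}.\tag{3.16}$$
Choose $\nu_0$ so that $2^{-p}C^{1-p}\le3/4$ for $\nu\le\nu_0$, with $C$ from (3.13). Taking a weighted geometric mean of the two inequalities in (3.13) and using (3.16), we get
$$\beta_{n_{i+1}}^pM_{i+1}\le\tfrac34\beta_{n_i}^pM_i+\varepsilon^{-p}\Omega\qquad\text{if }n_{i+1}<N.$$
Hence $\beta_{n_i}^pM_i\le4\varepsilon^{-p}\Omega$. Since $\beta_{n_i}>R\delta$, the last block gives $V_N\le4C\varepsilon^{-p}\Omega(R\delta)^{-p}$.

By (1.1) and the stopping rule, $\|Te_N\|\le2R\delta$. Now (3.12) and (3.16) with $t=R\delta$ yield
$$\|e_N\|^2\le\|h\|\|e_N\|+2R\delta\,(\|w\|+V_N).$$
So $\|e_N\|^2$ is at most a constant times $\Omega(R\delta)^{1-p}$. ∎

*Example 3.13* Let $a>0$, $0<\sigma<1$ and $a\sigma\le\mu$. Consider the scheme generated by the single triple
$$T=\operatorname{diag}(1,\sigma),\qquad b=(1,0),\qquad s=(1,-a)=T^*v,\quad v=(1,-a/\sigma).$$
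It obeys the source bound. For the linear operator $u_n\mapsto\sigma^nu_n$ on an orthonormal basis, it produces the errors $e_n=a^nu_n$. Taking $a\ge1$ shows that the source bound alone does not imply convergence.

For $a<1$ the scheme satisfies (3.14) with small $\gamma$, because $\|z-s\|^2-\|z\|^2\le a^2-1+2\gamma\|v\|$. The initial error $u_0$ satisfies every Hölder source condition. Yet for $y^\delta=y$ the final error has exact order $\delta^{\log a/\log(a\sigma)}$, and this exponent tends to zero as $a\to1$. Thus no positive $\nu_0$ works for all schemes, even among monotone ones.

*Remark 3.14* Hanke [7] proved order optimality of the Levenberg–Marquardt scheme. Jin [9] proved it for $0<\nu\le1/2$ and four specific linear inner schemes, under a Lipschitz version of (3.15) and for small $\|\omega\|$. For those schemes their range of exponents is larger than the one guaranteed here. Theorem 3.12 instead covers every convergent scheme with the source bound.

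### 3.4 Filter methods

Let $\|F'(x)\|\le1$ on the ball, and let $g_m$, $m\in\mathbb N$, be Borel functions. For $\|T\|\le1$ and a tolerance $\mu_n\in[\underline\mu,\mu]\subset(0,1)$, the filter step is
$$s=g_m(T^*T)T^*b,\quad\text{with the least }m\text{ such that }\|b-Ts\|<\mu_n\|b\|.\tag{3.17}$$
Let $0<t_1\le t_2\le\cdots$ tend to infinity, with $t_{m+1}\le qt_m$ for some $q$.

**Theorem 3.15** *(a) Suppose that*
$$|g_m(\lambda)|\le C_gt_m,\qquad|1-\lambda g_m(\lambda)|\le\psi(t_m\lambda),\qquad0\le\lambda\le1,\tag{3.18}$$
*where $\psi$ is bounded and tends to zero at infinity. Then, for any $0<\underline\mu\le\mu<1$, the scheme generated by (3.17) satisfies (i)–(iii) of Theorem 3.5. For small $L$ and $1/R$ the inner loop always terminates, and (3.1) holds if the $g_m$ are continuous.*

*(b) Let $\mu_n=\mu$ and $g_m(\lambda)=t_mg(t_m\lambda)$, where $g:(0,\infty)\to(0,\infty)$ is continuous, $\sqrt\lambda\,g(\lambda)$ is bounded, and $\lambda g(\lambda)\to1$ as $\lambda\to\infty$. Then the equivalent statements of Theorem 3.2 hold if and only if $g$ is bounded.*

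*More precisely, let $g$ be unbounded. For every $L\in(0,1)$ there is a map $F$ satisfying (1.1), with compact derivatives and unique solution $x^+$, such that the iteration with exact data leaves $B_\rho(x^+)$ from initial guesses arbitrarily close to $x^+$.*

Condition (3.18) asks for no monotonicity and no particular qualification. It holds for

- Landweber iteration, with $t_m=m$;
- Tikhonov and Showalter regularization and spectral cut-off, with $t_m=1/\alpha_m$;
- all $\nu$-methods, with $t_m=m^2$, see [4, Chap. 6].

The fractional Tikhonov filter of Klann and Ramlau [10] has $g(\lambda)=\lambda^{a-1}(1+\lambda)^{-a}$. For $1/2<a<1$ it is an order optimal method for linear problems [10], see also [2]. By part (b), it can fail as an inner scheme, however small the cone constant is.

## Appendix A: Proof of Theorem 3.15(a)

Write $r_m(\lambda)=1-\lambda g_m(\lambda)$. By dominated convergence, $\|r_m(TT^*)b\|\to\operatorname{dist}(b,\mathsf R(T))$. Termination of the inner loop thus follows from Remark 3.4.

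In the situation of (3.1), some index satisfies the strict inequality in (3.17) for the limit pair and the tolerance $\underline\mu$. For continuous filters it does so for all nearby pairs. The inner indices are then constant along a subsequence, and (3.1) follows.

### A.1 The source bound

Put $\Psi=\sup\psi\ge1$ and $\gamma=\underline\mu/(4\Psi)$. Choose $a$ such that $\psi\le\underline\mu/2$ on $[a,\infty)$. Let $m$ be the index in (3.17) and let $\|b-TT^*w\|\le\gamma\|b\|$.

If $m=1$, then $t_m\|b\|\le2t_1\|w\|$. If $m>1$, let $\Pi$ be the spectral projector of $TT^*$ for $[0,a/t_{m-1}]$. Minimality of $m$ gives
$$\underline\mu\|b\|\le\|r_{m-1}(TT^*)b\|\le\Psi\|\Pi b\|+\tfrac12\underline\mu\|b\|.$$
Thus $2\gamma\|b\|\le\|\Pi b\|\le a\|w\|/t_{m-1}+\gamma\|b\|$, and so $t_m\|b\|\le qa\|w\|/\gamma$.

Consequently, every triple of the scheme has the form $s=T^*g(TT^*)b$, with a bounded Borel function $g$ depending on the triple, and
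$$\|g\|_\infty\|b\|\le K\|w\|\qquad\text{whenever }\|b-TT^*w\|\le\gamma\|b\|.\tag{A.1}$$
This implies (3.5). We may set $g(0)=0$, so that $g(TT^*)b$ is the minimum norm source element.

### A.2 The block property

Let $C_2=2\exp(16K/(1-\Lambda))$. Choose $k$ with $\Lambda^k(1+4KC_2k)\le1/2$, put $\vartheta=\Lambda^k$, and define $l$ by (3.10). In the notation of Lemma 3.7, we claim that for small $\varepsilon$
$$M:=\max\{W,\|w_0\|,\dots,\|w_{l-1}\|\}\le C_2W.\tag{A.2}$$
This gives $\|v_j\|\le2KC_2W$ and $W_l\le(1+4KC_2k)W$. Since $\beta_l\le\Lambda^k\beta_0$ unless $l=N$, the block property follows. Lemma 3.10 then yields (ii) of Theorem 3.5.

To prove (A.2) we may assume $M=\|w_j\|$ for some $j<l$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $i\le j$ define
$$\alpha=4\beta_j/M,\qquad B_i=T_iT_i^*,\qquad Q=\chi(TT^*/\alpha),\qquad Q_i=\chi(B_i/\alpha).$$

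We first show that $\|Q_i-Q\|=o(1)$. For the subspace $\Gamma=\{(\sqrt\alpha\,h,Th):h\in X\}$ of $X\oplus Y$ and any $u\in Y$,
$$\langle u,\alpha(TT^*+\alpha I)^{-1}u\rangle=\operatorname{dist}((0,u),\Gamma)^2.$$
The corresponding subspace for $T_i$ is the image of $\Gamma$ under
$$(x,z)\mapsto\big(x,\ (I+E_i)z+G_ix/\sqrt\alpha\big).$$
This map is within $o(1)$ of the identity, because $\beta_0^2/\alpha\le\beta_0M/(4\vartheta)=o(1)$. Hence the self-adjoint operators $\alpha(B_i+\alpha I)^{-1}$ and $\alpha(TT^*+\alpha I)^{-1}$ differ by $o(1)$ in norm. Both $Q_i$ and $Q$ arise from them through one fixed continuous function on $[0,1]$. Polynomial approximation gives the assertion.

Let $g^{(i)}$ be the filter of step $i<j$. By (A.1) and Lemma 3.7, $\|g^{(i)}\|_\infty\le2KM/\beta_i$. Replacing $b_i$ by $B_i\hat w_i$ in $v_i=g^{(i)}(B_i)b_i$, we obtain
$$\|Q_iv_i\|\le2\alpha\|g^{(i)}\|_\infty\|Q_i\hat w_i\|+o(1)M\le16K\Lambda^{j-i}\|Qw_i\|+o(1)M.$$
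Since $w_{i+1}=w_i-\tilde v_i$ and $\|\tilde v_i-v_i\|=o(1)M$, this gives
$$\|Qw_{i+1}\|\le(1+16K\Lambda^{j-i})\|Qw_i\|+o(1)M.$$
Iterating, $\|Qw_j\|\le\frac12C_2W+o(1)M$. On the other hand,
$$\|(I-Q_j)\hat w_j\|\le\|B_j\hat w_j\|/\alpha=(1+o(1))M/4.$$
Adding the two bounds yields $M\le\frac12C_2W+(\frac14+o(1))M$, which proves (A.2). ∎

## Appendix B: Proof of Theorem 3.15(b)

If $g$ is bounded, part (a) applies. Let $g$ be unbounded. Write $\varphi(\lambda)=\lambda g(\lambda)$, $\varphi(0)=0$ and $r=1-\varphi$. By assumption, $\varphi(\lambda)\le\kappa\sqrt\lambda$ for some $\kappa$.

Fix $\varepsilon<\mu$ so small that Lemma 2.4 applies to $2\varepsilon$-runs with cone constant at most $L$. For each $\zeta\in(0,1)$ we construct a finite dimensional $2\varepsilon$-run of steps (3.17) which starts with $\|e_0\|\le\zeta$ and leaves the unit ball. Its operator will be injective with norm at most $\zeta$.

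This suffices. Lemma 2.4 turns the run into a map with $\sup\|F'\|\le4\zeta$ and a unique zero. The direct sum of these maps over $\zeta=2^{-i}$, $i\ge2$, has all the stated properties.

### B.1 Construction of the run

The function $g$ is unbounded only near zero. Replacing a point $\lambda$ where $g$ is large by a maximum point of $\varphi$ on $[0,\lambda]$ does not decrease $g$. Hence there are arbitrarily small $\tau>0$, with $g(\tau^2)$ arbitrarily large, such that
$$r(\lambda)\ge r(\tau^2)>\mu\qquad\text{for }0\le\lambda\le\tau^2.\tag{B.1}$$
Put
$$a=\frac{12\kappa\tau}{\varepsilon(1-\mu)},\qquad J=\lfloor\zeta^2/a^2\rfloor,\qquad\tilde\mu^2=\mu^2-\varepsilon^2\big(r(\tau^2)^2-\mu^2\big).$$
Then $0<\tilde\mu<\mu$, and $\zeta^2/2\le Ja^2\le\zeta^2$ for small $\tau$.

Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_J)$ with $\sigma_i=2^{-i}\zeta$, and let $z_0=(a,\dots,a)$. As long as $z_n\ne0$, define
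$$z_{n+1}=r(t_{m_n}\Sigma^2)z_n,\qquad d_n=\|\Sigma z_n\|,$$
where $m_n$ is the least index giving $d_{n+1}<\tilde\mu d_n$. Put $a_n=\sqrt{t_{m_n}}\,d_n$, and call step $n$ *large* if $a_n\ge\tau/\varepsilon$.

We add one coordinate and set
$$T_n=\Sigma\oplus\omega_n,\qquad b_n=(\Sigma z_n,\ \varepsilon_nd_n).$$
For a large step, $\omega_n=\tau/\sqrt{t_{m_n}}$ and $\varepsilon_n=\varepsilon$. Otherwise $\omega_n=0$, and $\varepsilon_n\in(0,\varepsilon]$ is defined by $\varepsilon_n^2(1-\mu^2)=\mu^2-\tilde\mu^2$. In both cases $0\le\omega_n\le\varepsilon\beta_n$.

The test in (3.17) for $(T_n,b_n)$ reads
$$\|r(t_m\Sigma^2)\Sigma z_n\|^2<\Big(\mu^2-\varepsilon_n^2\big(r(t_m\omega_n^2)^2-\mu^2\big)\Big)d_n^2.$$
The right hand side equals $\tilde\mu^2d_n^2$ for $m=m_n$. By (B.1), it is no larger for $m<m_n$. So (3.17) selects exactly $m_n$.

Starting from $e_0=(z_0,0)$, the first $J$ coordinates of $e_n$ are therefore $z_n$. The last coordinate decreases by $\varepsilon\tau g(\tau^2)a_n$ at each large step and is unchanged otherwise.

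### B.2 The run leaves the unit ball

Let $\mathcal P$ be the set of pairs $(n,i)$ for which the $i$th coordinates of $z_0,\dots,z_n$ all lie in $(a/2,3a/2)$. For these pairs, $p_{n,i}:=a\sigma_i/d_n\le2$. The geometric decay of $d_n$ and $\sigma_i$ gives
$$\sum_{n:(n,i)\in\mathcal P}p_{n,i}\le\frac2{1-\mu},\qquad\sum_{i:(n,i)\in\mathcal P}p_{n,i}\le4.$$
For $(n,i)\in\mathcal P$, step $n$ changes coordinate $i$ by at most
$$\tfrac32a\,\varphi(t_{m_n}\sigma_i^2)\le\tfrac32\kappa\,a_np_{n,i}.$$
Since $z_n$ reaches or tends to zero, every coordinate eventually leaves $(a/2,3a/2)$. Separating large steps from the others, we find
$$\frac{Ja}2\le\frac{3\kappa}2\sum_{\mathcal P}a_np_{n,i}\le6\kappa\sum_{n\text{ large}}a_n+\frac{3\kappa\tau J}{\varepsilon(1-\mu)}=6\kappa\sum_{n\text{ large}}a_n+\frac{Ja}4.$$
The total displacement of the last coordinate is thus at least
$$\varepsilon\tau g(\tau^2)\,\frac{Ja}{24\kappa}\ \ge\ \frac{\varepsilon^2(1-\mu)\zeta^2}{576\kappa^2}\,g(\tau^2).$$

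Choose $\tau$ so that this exceeds $1$, and cut the sequence at the first $N$ with $\|e_N\|\ge1$. Let $T=\Sigma\oplus\sigma_*$ with $\sigma_*=\varepsilon\min_{n<N}\beta_n$. This operator is injective and has norm at most $\zeta$. Moreover, $\|T_n-T\|\le\varepsilon\beta_n$ and $\|b_n-Te_n\|\le2\varepsilon\beta_n$ for $n<N$. Hence $e_0,\dots,e_N$ is the required run. ∎

## References

1. Bergh, J., Löfström, J.: Interpolation Spaces. An Introduction. Springer, Berlin (1976)
2. Bianchi, D., Buccini, A., Donatelli, M., Serra-Capizzano, S.: Iterated fractional Tikhonov regularization. arXiv:1412.6540 (2014)
3. Douglas, R.G.: On majorization, factorization, and range inclusion of operators on Hilbert space. Proc. Amer. Math. Soc. **17**, 413–415 (1966)
4. Engl, H.W., Hanke, M., Neubauer, A.: Regularization of Inverse Problems. Kluwer, Dordrecht (1996)
5. Hanke, M.: A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems. Inverse Problems **13**, 79–95 (1997)
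6. Hanke, M.: Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems. Numer. Funct. Anal. Optim. **18**, 971–993 (1997)
7. Hanke, M.: The regularizing Levenberg–Marquardt scheme is of optimal order. J. Integral Equations Appl. **22**, 259–283 (2010)
8. Jin, Q.: A general convergence analysis on inexact Newton method for nonlinear inverse problems. arXiv:1010.3435 (2010)
9. Jin, Q.: On the order optimality of the regularization via inexact Newton iterations. Numer. Math. **121**, 237–260 (2012)
10. Klann, E., Ramlau, R.: Regularization by fractional filter methods and data smoothing. Inverse Problems **24**, 025018 (2008)
11. Lax, P.D., Richtmyer, R.D.: Survey of the stability of linear finite difference equations. Comm. Pure Appl. Math. **9**, 267–293 (1956)
12. Lechleiter, A., Rieder, A.: Towards a general convergence theory for inexact Newton regularizations. Numer. Math. **114**, 521–548 (2010)
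13. Margotti, F., Pauleti, M., Rieder, A.: Inexact Newton regularizations with uniformly convex stability terms: a unified convergence analysis. CRC Preprint 2023/12, Karlsruhe Institute of Technology (2023)
14. Rieder, A.: On the regularization of nonlinear ill-posed problems via inexact Newton iterations. Inverse Problems **15**, 309–327 (1999)
15. Rieder, A.: On convergence rates of inexact Newton regularizations. Numer. Math. **88**, 347–365 (2001)
16. Scherzer, O.: The use of Morozov's discrepancy principle for Tikhonov regularization for solving nonlinear ill-posed problems. Computing **51**, 45–60 (1993)
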